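\documentclass[12pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\CN}{\mathcal{CN}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{On the Capacity of Switchless Optical CDMA Networks: Nearly Linear Scaling with Polynomial Bandwidth and Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A switchless optical network is a fixed passive medium that must connect $M$ transmitters to $M$ receivers in any order, using only the spreading codes of the terminals. Wavelength routing gives each user a fraction $O(M^{-1/2})$ of the band. The vector-space alignment schemes known to give a nearly constant fraction use exponentially many chips. We show that for every $\epsilon>0$ and all large $M$ there is a specially designed network of splitters, fixed spectral phase masks and combiners, with $N=\mathrm{poly}(M)$ chips, that serves every permutation of the users with at least $NM^{-\epsilon}$ crosstalk-free discrete-time Laguerre channels per user, at a polynomial power loss. The degrees of the polynomials depend on $\epsilon$, and the codes depend on the whole permutation. The sum-capacity per chip therefore grows at least as $M^{1-\epsilon}$ with intensity modulation, photon counting and free-running lasers. We also prove an upper bound in the Gaussian-interference model of coherent optical CDMA with positive background noise. With $r$ photon counters per receiver, every passive network has, for almost all permutations, a sum pre-log per chip of at most $48r\sqrt M$. In this model, polynomially many chips and counters are thus also necessary for nearly linear growth.
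\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{oherent} optical code division multiple access (CDMA) connects many users without a switch. The medium is passive and never changes, and a connection is set up by choosing the codes at its two ends \cite{SWH}. When the interference is modeled as a Gaussian field, the photon count at a receiver has a Laguerre distribution. Esmaeili and Salehi \cite{ES} bound the capacity of this channel, derive achievable rates for $M$ users on a star coupler, and find that their sum-rate peaks at a finite $M$. They give no upper bound for the network. Behind their calculation lies a more basic question: how much traffic can a passive medium carry if it is built before one knows who will talk to whom?

Two lines of work bear on this question. The first is wavelength routing. In \cite{BH}, Barry and Humblet show by counting tuning states that a switchless network needs about $\sqrt{M/e}$ wavelengths to realize all permutations with one wavelength per connection. In \cite{Agg}, $O(\sqrt{M\log M})$ wavelengths are shown to suffice. The throughput per wavelength is then roughly $\sqrt M$, against $M$ for a switch. Passive interconnections are also studied in \cite{BLM,AMS}, but for uniform traffic, where the schedule is designed together with the network.

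The second line is interference alignment. In \cite{CJ}, every user of a generic frequency-selective channel obtains almost half of the band, for any pairing, with $M^{\Theta(M^2)}$ frequencies. This is reduced to $2^{\Theta(M^2)}$ in \cite{OT}. Grokop, Tse and Yates obtain a total spectral efficiency of order $M^{1-\epsilon}$ from random propagation delays, again with bandwidth $M^{\Theta(M^2)}$ \cite{GTY}. Ergodic alignment \cite{Naz,Nie} needs a time-varying medium and exponentially long waits. Real alignment \cite{Mot} needs phase-coherent signals and lets the power tend to infinity at fixed $M$. Upper bounds for generic channels of finite diversity are given in \cite{SL,LO}. To our knowledge, no fixed network was known to serve all permutations at $M^{1/2+\Omega(1)}$ streams per chip with polynomial bandwidth and power.

In this paper, we first construct such networks and bring the exponent arbitrarily close to one. Each link carries a fixed spectral phase mask, and each user modulates the intensities of many codes at once. For every permutation, the codes can be chosen so that all interference cancels exactly and $M^{1-\epsilon}$ Laguerre channels per chip remain. For fixed $\epsilon$, the number of chips and the power loss are polynomial in $M$. We then bound the sum-capacity of every passive network from above, for arbitrary channel codes and almost all permutations, in the Gaussian-interference model of \cite{ES} with positive background noise. The bound shows that one photon counter per receiver cannot beat the square-root law.

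The construction rests on a matrix identity that divides the evaluation of a polynomial among the transmitter, the link and the receiver. Its one-variable ancestor is the degree-halving step of two-server private information retrieval \cite{BIK,WY}, which costs about the square root of the size of the database. The new step is to run it simultaneously on a ladder of polynomial spaces, on which the same operation expands some dimensions and contracts others, so that the costs cancel. Such dimension ratios are familiar from Young flattenings \cite{LanO}. Amortizing a two-party computation over a long block, and its relation to alignment, appear in conditional disclosure of secrets \cite{AA,LS}. To pass from general links to phase masks we use fast rectangular matrix multiplication \cite{LR}. The upper bound replaces the counting of \cite{BH} by a dimension argument that applies to continuously tunable codes. A square-root bound for single-beam zero forcing on generic channels was obtained earlier in \cite{SL}.

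These are scaling laws, and the exponents are far too large for practice. The network is designed, so the diversity needed by generic channels \cite{LO} is not settled here.

Section II describes the network model and Section III states the bounds. They are derived in Section IV, with two estimates deferred to the Appendix.

\section{System Model}

Logarithms are natural and $\|\cdot\|$ is the Euclidean or operator norm. Throughout, $M\ge2$ and the background noise has $\lambda>0$ photons per mode.

The discrete-time Laguerre channel has input $x\ge0$, output $y\in\{0,1,\dots\}$ and law
\begin{equation}
W(y|x)=\mathbb{E}\left[e^{-|\sqrt x+Z|^2}\frac{|\sqrt x+Z|^{2y}}{y!}\right],\qquad Z\sim\CN(0,\lambda).
\label{eq:lag}
\end{equation}
Let $\cC_{\rm L}(\cE)$ be its capacity under $\mathbb{E}[X]\le\cE$. It is positive for $\cE>0$, and by \cite[Theorem 3]{ES},
\begin{equation}
\cC_{\rm L}(\cE)\ge\frac12\log\frac{\cE}{1+2\lambda}-o(1)\qquad(\cE\to\infty).
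\label{eq:CL}
\end{equation}

A \emph{passive network} $H$ has $M$ inputs and $M$ outputs, each carrying $N$ modes, or chips, per time slot. The link from transmitter $i$ to receiver $j$ is a matrix $H_{ji}\in\mathbb{C}^{N\times N}$, and the block matrix $(H_{ji})$ has norm at most one. Two special cases are of interest.
\begin{itemize}
\item In a \emph{star}, each $\sqrt M H_{ji}$ is the identity times a scalar of modulus one.
\item In a \emph{phase-mask network}, each $MH_{ji}$ is a diagonal unitary matrix. The chips are frequency bins. Every input is split $M$ ways, every branch passes through a fixed spectral phase mask, and $M$ branches are combined at every output.
\end{itemize}

After $H$ is fixed, a permutation $\pi$ is announced to all terminals. Transmitter $i$ has an independent message for receiver $\pi(i)$. Slots are synchronous, and there is no feedback, relaying or cooperation. In each slot, transmitter $i$ sends a pulse $\mathbf X_i\in\mathbb{C}^N$, with $\mathbb{E}\|\mathbf X_i\|^2\le\cE$ on average over the block. The field at receiver $j$ is
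\begin{equation}
\mathbf F_j=\sum_{i=1}^M\zeta_{ji}H_{ji}\mathbf X_i+\mathbf Z_j,\qquad \mathbf Z_j\sim\CN(0,\lambda I).
\label{eq:field}
\end{equation}
On a desired link, $\zeta_{\pi(i)i}$ is a uniform phase factor, which models a free-running laser. On the other links $\zeta_{ji}\sim\CN(0,1)$, which is the \emph{Gaussian-interference model}. All these variables are independent, are redrawn in each slot, and are unknown to the terminals. Only the upper bound uses the law of the interfering $\zeta_{ji}$. The lower bounds hold for any values of them, including pure laser phases.

Receiver $j$ selects $r\le N$ orthonormal modes, the columns of $Q_j\in\mathbb{C}^{N\times r}$, and counts the photons in each. Given $\mathbf F_j$, the counts are independent Poisson variables whose means are the squared moduli of the entries of $Q_j^*\mathbf F_j$. We assume that the terminals can synthesize any pulse and select any such modes.

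For example, take a star, $r=1$, $\mathbf X_i=\sqrt{x_i}\,\mathbf c_i$ and $Q_{\pi(i)}=\mathbf c_i$, where the unit codes $\mathbf c_i$ have squared cross-correlations $1/N$. User $i$ then sees the law (\ref{eq:lag}) with input $x_i/M$ and noise power $\lambda+\sum_{k\ne i}x_k/(MN)$. This is the CDMA channel of \cite{ES} with background noise added.

Let $\cC_r(H,\pi,\cE)$ be the supremum, over the $Q_j$ and all block codes, of the sum-rates per slot achievable with vanishing error probability. The \emph{sum pre-log per chip} is
\begin{equation}
\rho_r(H,\pi)=\limsup_{\cE\to\infty}\frac{\cC_r(H,\pi,\cE)}{N\cdot\frac12\log\cE}.
\end{equation}
Giving each receiver its field with the interference and the laser phase removed shows that $\rho_r\le2M$.

We call $H$ \emph{$(d,\Gamma)$-programmable} if, for every $S\in\mathbb{C}^{M\times M}$ with entries of modulus at most one, there are $Q,V\in\mathbb{C}^{N\times d}$ such that
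\begin{equation}
Q^*Q=I_d,\qquad\|V\|^2\le\Gamma,\qquad Q^*H_{ji}V=S_{ji}I_d\quad\text{for all }i,j.
\label{eq:prog}
\end{equation}
Let $S$ be the matrix of $\pi$, let every receiver use $Q$, and let $\mathbf X_i=V(\sqrt{x_{i1}},\dots,\sqrt{x_{id}})^T$. All interference then vanishes, and $Q^*\mathbf Z_j\sim\CN(0,\lambda I_d)$. By circular symmetry of this noise, the laser phase does not affect the counts. Each user therefore has $d$ independent copies of (\ref{eq:lag}). Since $\|\mathbf X_i\|^2\le\Gamma(x_{i1}+\dots+x_{id})$, we obtain for every $\pi$
\begin{equation}
\cC_d(H,\pi,\cE)\ge Md\;\cC_{\rm L}\!\left(\frac{\cE}{d\Gamma}\right),\qquad\rho_d(H,\pi)\ge\frac{Md}{N},
\label{eq:lower}
\end{equation}
where the second inequality uses (\ref{eq:CL}).

\section{Results}

The lower bounds are stated first, for two classes of networks. The upper bounds follow.

\subsection{Lower bounds}

\subsubsection{Networks whose links may mix the modes}

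\begin{theo}\label{th:mix}
There is an absolute constant $c$ such that, for every $M\ge2$ and $\delta\in(0,\frac12]$, there is a $(d,\Gamma)$-programmable passive network with
\begin{equation}
\frac Nd\le M^{c\delta}\exp\!\left(\frac c\delta\log^2\frac1\delta\right),\qquad d\le M^{c/\delta},\qquad\Gamma\le M^{c\log(1/\delta)}.
\end{equation}
\end{theo}

The network and the codes are explicit. For fixed $\epsilon$ and large $M$, the theorem gives each user a fraction $M^{-\epsilon}$ of $N=M^{O(1/\epsilon)}$ modes. The choice $\delta=\log\log M/\sqrt{\log M}$ gives, for every $\pi$,
\begin{equation}
\rho_d(H,\pi)\ge M\exp\!\big(-O(\sqrt{\log M}\,\log\log M)\big),\qquad\log N=O(\log^{3/2}M).
\end{equation}

\subsubsection{Phase-mask networks}

A time-invariant single-mode medium cannot mix frequencies. The main result is that it does not have to.

\begin{theo}\label{th:mask}
For every $\epsilon\in(0,1)$ there is a constant $c_\epsilon$ such that, for all sufficiently large $M$, there is a $(d,\Gamma)$-programmable phase-mask network with
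\begin{equation}
N\le M^{c_\epsilon},\qquad\Gamma\le M^{c_\epsilon},\qquad d\ge NM^{-\epsilon}.
\end{equation}
Consequently, for every permutation $\pi$ and every $\cE>0$,
\begin{equation}
\cC_d(H,\pi,\cE)\ge NM^{1-\epsilon}\,\cC_{\rm L}\!\left(\cE M^{-2c_\epsilon}\right),\qquad\rho_d(H,\pi)\ge M^{1-\epsilon}.
\label{eq:main}
\end{equation}
\end{theo}

At the polynomial power $\cE=M^{2c_\epsilon}$, the sum-capacity per chip is already at least $\cC_{\rm L}(1)M^{1-\epsilon}$. Since $S$ in (\ref{eq:prog}) is arbitrary, the same network also performs any multicast. Regarded as a Gaussian interference channel with $N$ parallel subchannels and coherent receivers, it has at least $M^{1-\epsilon}$ degrees of freedom per subchannel for each of the $M!$ pairings.

\subsection{Upper bounds}

\begin{theo}\label{th:upper}
Consider the Gaussian-interference model (\ref{eq:field}) with $\lambda>0$ and $r$ counters per receiver, and put $\Lambda=\log(eM)+r\log(1+M\cE/\lambda)$. For every passive network, all but a fraction $2^{-6N\sqrt M}$ of the permutations satisfy, for all $r$ and $\cE$,
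\begin{equation}
\cC_r(H,\pi,\cE)\le24N\sqrt M\,\Lambda+3,\qquad\rho_r(H,\pi)\le48r\sqrt M.
\label{eq:upper}
\end{equation}
For a star, every permutation satisfies
\begin{equation}
\cC_r(H,\pi,\cE)\le2N\Lambda+3,\qquad\rho_r(H,\pi)\le4r.
\label{eq:star}
\end{equation}
\end{theo}

Thus, with one counter per receiver, the pre-log per chip is $O(1)$ on a star and $O(\sqrt M)$ on any passive network, whatever codes are used. Reaching $M^{1-\epsilon}$ for all permutations requires $N\ge r\ge M^{1/2-\epsilon}/48$. For $\epsilon<\frac12$, the polynomial number of chips in Theorem \ref{th:mask} therefore cannot be replaced by $M^{o(1)}$ in this model. We do not determine the smallest possible degree of the polynomial.

\section{Derivation}

We begin with the lower bounds. The plan is to give each link a label $\xi$ and the terminals a parameter $\eta$, and to send the signal along two paths. On one path the link acts first and the receiver second. On the other the transmitter acts first and the link second. We want the two paths to add up to $\langle\xi,\eta\rangle^w$ times the identity, with neither path much wider than the signal. Linear combinations over $\eta$ then give each link any prescribed gain.

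For $\bk=(k_1,\dots,k_L)$ with nonnegative integer entries, write $|\bk|=\sum_\ell k_\ell$, $\bk!=\prod_\ell k_\ell!$ and $x^{\bk}=\prod_\ell x_\ell^{k_\ell}$.

\begin{lemma}\label{lem:split}
For integers $L,w\ge1$ there are real numbers $p_\bk,q_\bk$, indexed by $|\bk|\le w$, such that
\begin{equation}
1=\sum_\bk p_\bk\,x^\bk+\sum_\bk q_\bk\,(1-x)^\bk
\label{eq:split}
\end{equation}
identically in $x_1,\dots,x_L$, such that $\sum_\bk(|p_\bk|+|q_\bk|)\le(2L+2)^w$, and such that
\begin{equation}
p_\bk\ne0\ \Rightarrow\ \sum_\ell(L+1-\ell)k_\ell\ge\frac{Lw}2,\qquad
q_\bk\ne0\ \Rightarrow\ \sum_\ell\ell k_\ell\ge\frac{Lw}2.
\label{eq:weights}
\end{equation}
\end{lemma}

\begin{proof}
Put $x_0=0$, $x_{L+1}=1$ and $y_\ell=1-x_\ell$. The increments
\[
\Delta_s=x_{s+1}-x_s=y_s-y_{s+1},\qquad s=0,\dots,L,
\]
add up to one. Hence $1$ is the sum of the $(L+1)^w$ products $\Delta_{s_1}\cdots\Delta_{s_w}$.

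Give $x_\ell$ the weight $L+1-\ell$ and $y_\ell$ the weight $\ell$. The constants $x_{L+1}=y_0=1$ then have weight zero. Each term of $\Delta_s$ has weight at least $L-s$ when written in $x$, and at least $s$ when written in $y$. Expand a product in $x$ if $s_1+\dots+s_w\le Lw/2$, and in $y$ otherwise. In both cases every monomial has degree at most $w$ and weight at least $Lw/2$. Each product contributes at most $2^w$ to the sum of the absolute coefficients.
\end{proof}

The next lemma turns (\ref{eq:split}) into an identity between the two orderings of noncommuting operators.

\begin{lemma}\label{lem:order}
Let $a_1,b_1,\dots,a_L,b_L$ be linear operators such that operators with different indices commute and $a_\ell b_\ell-b_\ell a_\ell=tI$ for a scalar $t$. Then
\begin{equation}
t^wI=\sum_\bk(-1)^{|\bk|}p_\bk\,t^{w-|\bk|}\frac{b^\bk a^\bk}{\bk!}+\sum_\bk q_\bk\,t^{w-|\bk|}\frac{a^\bk b^\bk}{\bk!}.
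\label{eq:order}
\end{equation}
\end{lemma}

\begin{proof}
For one pair $a,b$ and a polynomial $f$ we have $af(b)=f(b)a+tf'(b)$. Applying this $k$ times to $f(b)=b^k/k!$ gives the standard normal-ordering formula
\begin{equation}
\frac{a^kb^k}{k!}=\sum_{m=0}^k\binom km t^{k-m}\frac{b^ma^m}{m!}.
\label{eq:leibniz}
\end{equation}
Define a linear map $\mathcal T$ on polynomials of degree at most $w$ by $\mathcal T(x^\bk)=(-1)^{|\bk|}t^{w-|\bk|}b^\bk a^\bk/\bk!$. By the binomial theorem and (\ref{eq:leibniz}),
\[
\mathcal T\big((1-x)^\bk\big)=\sum_{\mathbf m\le\bk}\ \prod_\ell\binom{k_\ell}{m_\ell}\,t^{w-|\mathbf m|}\frac{b^{\mathbf m}a^{\mathbf m}}{\mathbf m!}=t^{w-|\bk|}\frac{a^\bk b^\bk}{\bk!}.
\]
Since $\mathcal T(1)=t^wI$, applying $\mathcal T$ to (\ref{eq:split}) gives (\ref{eq:order}).
\end{proof}

We now choose the operators so that every term of (\ref{eq:order}) passes through a space hardly larger than the one on which it acts.

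\begin{lemma}\label{lem:factor}
Let $w\ge1$ be an integer, $n=2w$ and $\delta\in(0,\frac12]$. Let $L$ be the smallest even integer with $L\ge\frac2\delta\log\frac1\delta$. There are positive integers $d,N_1$ and real matrix functions $A,C$ of size $N_1\times d$ and $B,D$ of size $d\times N_1$, defined on the unit sphere of $\mathbb{R}^n$, such that
\begin{equation}
B(\eta)C(\xi)+D(\xi)A(\eta)=\langle\xi,\eta\rangle^wI_d\qquad\text{for all unit }\xi,\eta,
\label{eq:factor}
\end{equation}
and
\begin{gather}
N_1\le d\,e^{6\delta w}(2/\delta)^L,\label{eq:width}\\
d\le e^{27w/\delta},\qquad\|A\|,\|B\|,\|C\|,\|D\|\le\delta^{-6w}.\label{eq:sizes}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Spaces.} Let $\cP_m$ be the space of real homogeneous polynomials of degree $m$ in $z_1,\dots,z_n$, with $\cP_m=\{0\}$ for $m<0$. Its dimension $g(m)$ equals $\binom{n+m-1}{m}$ for $m\ge0$. From $\sum_mg(m)e^{-um}=(1-e^{-u})^{-n}$ we get
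\begin{equation}
g(m)\le e^{um}(1-e^{-u})^{-n}\qquad(u>0).
\label{eq:gf}
\end{equation}
Put
\[
u_\ell=\delta\Big(\ell-\frac{L+1}2\Big)\quad(1\le\ell\le L),\qquad u_*=\delta\,\frac{L+1}2.
\]
No $u_\ell$ is zero, because $L$ is even. Let $m_\ell$ maximize $g(m)e^{-|u_\ell|m}$. Then
\begin{equation}
g(m_\ell+s)\le e^{|u_\ell|s}g(m_\ell)\qquad\text{for every integer }s,\text{ of either sign}.
\label{eq:ratio}
\end{equation}
Define
\[
\cW=\bigotimes_{\ell=1}^L\cP_{m_\ell},\qquad d=\dim\cW,\qquad\cW_{\pm\bk}=\bigotimes_{\ell=1}^L\cP_{m_\ell\pm\sgn(u_\ell)k_\ell}.
\]
By (\ref{eq:ratio}),
\begin{equation}
\dim\cW_{\pm\bk}\le d\exp\Big(\pm\sum_\ell u_\ell k_\ell\Big).
\label{eq:dimW}
\end{equation}

\emph{Operators.} Let $\mu_\xi$ be multiplication by $\sum_i\xi_iz_i$ and let $\partial_\xi=\sum_i\xi_i\,\partial/\partial z_i$. On the tensor product of $L$ copies of the polynomial ring, let $a_\ell,b_\ell$ act on the $\ell$th factor by
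\[
(a_\ell,b_\ell)=\begin{cases}(\mu_\xi,\,-\partial_\eta),&u_\ell>0,\\(\partial_\xi,\ \mu_\eta),&u_\ell<0.\end{cases}
\]
In both cases the commutator is $t=\langle\xi,\eta\rangle$, so Lemma \ref{lem:order} applies. The operator $a^\bk$ depends only on $\xi$, and maps $\cW$ to $\cW_\bk$ and $\cW_{-\bk}$ to $\cW$. The operator $b^\bk$ depends only on $\eta$, and maps $\cW$ to $\cW_{-\bk}$ and $\cW_\bk$ to $\cW$. Also $t^m=\langle\xi^{\otimes m},\eta^{\otimes m}\rangle$, an inner product of unit vectors in the space $\mathrm{Sym}^m$ of symmetric tensors, whose dimension is $g(m)$.

Define
\begin{align*}
C(\xi)&:\cW\to\bigoplus_{p_\bk\ne0}\mathrm{Sym}^{w-|\bk|}\otimes\cW_\bk,&
f&\mapsto\Big(\sqrt{|p_\bk|/\bk!}\ \,\xi^{\otimes(w-|\bk|)}\otimes a^\bk f\Big)_\bk,\\
A(\eta)&:\cW\to\bigoplus_{q_\bk\ne0}\mathrm{Sym}^{w-|\bk|}\otimes\cW_{-\bk},&
f&\mapsto\Big(\sqrt{|q_\bk|/\bk!}\ \,\eta^{\otimes(w-|\bk|)}\otimes b^\bk f\Big)_\bk.
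\end{align*}
Let $B(\eta)$ map the first direct sum to $\cW$, and $D(\xi)$ the second, acting on the $\bk$th summand by
\begin{align*}
B(\eta)(\chi\otimes f)&=(-1)^{|\bk|}\sgn(p_\bk)\sqrt{|p_\bk|/\bk!}\ \langle\eta^{\otimes(w-|\bk|)},\chi\rangle\,b^\bk f,\\
D(\xi)(\chi\otimes f)&=\sgn(q_\bk)\sqrt{|q_\bk|/\bk!}\ \langle\xi^{\otimes(w-|\bk|)},\chi\rangle\,a^\bk f.
\end{align*}
Then $BC$ and $DA$ are the two sums in (\ref{eq:order}), restricted to $\cW$. This proves (\ref{eq:factor}).

\emph{Width.} We have $e^{-u_*}\le\delta$ and $-\log(1-\delta)\le2\delta$. So (\ref{eq:gf}) gives $g(m)\le\exp(u_*m+4\delta w)$. Together with (\ref{eq:dimW}),
\[
\dim\big(\mathrm{Sym}^{w-|\bk|}\otimes\cW_{\pm\bk}\big)\le d\exp\Big(4\delta w+u_*w-\sum_\ell(u_*\mp u_\ell)k_\ell\Big).
\]
Now $u_*-u_\ell=\delta(L+1-\ell)$ and $u_*+u_\ell=\delta\ell$. These are $\delta$ times the weights in (\ref{eq:weights}). For every summand that occurs, the last sum is therefore at least $\delta Lw/2=u_*w-\delta w/2$, and the dimension is at most $d\,e^{9\delta w/2}$. The number of indices with $|\bk|\le w$ is at most
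\[
\sum_{\bk\ge0}e^{\delta(w-|\bk|)}=e^{\delta w}(1-e^{-\delta})^{-L}\le e^{\delta w}(2/\delta)^L.
\]
Let $N_1$ be the larger of the dimensions of the two direct sums, and pad the other with zeros. This gives (\ref{eq:width}). The bounds (\ref{eq:sizes}), in suitable orthonormal bases, are proved in the Appendix.
\end{proof}

The decoder in (\ref{eq:prog}) must have orthonormal columns. This can always be arranged afterwards.

\begin{lemma}\label{lem:qr}
Let $d\le N$ and $U,V_0\in\mathbb{C}^{N\times d}$. If $U^*H_{ji}V_0=S_{ji}I_d$ for all $i,j$, then (\ref{eq:prog}) holds for this $S$ with some $Q,V$ and $\Gamma=\|U\|^2\|V_0\|^2$.
\end{lemma}

\begin{proof}
If $S=0$, take $V=0$. Otherwise $U$ has rank $d$, so $U=QR$ with $Q^*Q=I_d$, $R$ invertible and $\|R\|=\|U\|$. For $V=V_0R^*$ we get $Q^*H_{ji}V=(R^*)^{-1}(S_{ji}I_d)R^*=S_{ji}I_d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mix}]
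Apply Lemma \ref{lem:factor} with $w=\lceil2\log_2M\rceil$, and put $h=\delta^{-6w}$. Since $\binom{2w}{w}\ge2^w\ge M^2$, we can give the links $\nu=(j,i)$ distinct $w$-element sets $J_\nu\subset\{1,\dots,2w\}$. Let $\xi_\nu$ be the indicator vector of $J_\nu$ divided by $\sqrt w$. For $\sigma\in\{\pm1\}^{J_\nu}$, let $\eta_{\nu,\sigma}$ be $\xi_\nu$ with the signs $\sigma$ attached, and let $[\sigma]$ be the product of these signs. Then
\begin{equation}
\frac{w^w}{2^w\,w!}\sum_\sigma[\sigma]\,\langle\xi_\nu,\eta_{\nu',\sigma}\rangle^w=\begin{cases}1,&\nu=\nu',\\0,&\nu\ne\nu'.\end{cases}
\label{eq:polar}
\end{equation}
Indeed, $w\langle\xi_\nu,\eta_{\nu',\sigma}\rangle$ is the sum of the signs indexed by $J_\nu\cap J_{\nu'}$. A monomial of its $w$th power survives the sum over $\sigma$ only if it contains each of the $w$ signs exactly once. There are $w!$ such terms if $\nu=\nu'$, and none otherwise.

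Let $N=N_1+d$ and define the network, which does not depend on $S$, by
\begin{equation}
H_\nu=\frac1{Mh}\begin{pmatrix}C(\xi_\nu)&0\\0&D(\xi_\nu)\end{pmatrix}:\ \mathbb{C}^d\oplus\mathbb{C}^{N_1}\to\mathbb{C}^{N_1}\oplus\mathbb{C}^d.
\end{equation}
Each link has norm at most $1/M$, so the network is passive. Given $S$, put
\[
A_S=\frac{w^w}{2^w\,w!}\sum_{\nu'}S_{\nu'}\sum_\sigma[\sigma]\,A(\eta_{\nu',\sigma}),
\]
and define $B_S$ from $B$ in the same way. Both have norm at most $M^2e^wh$. Let
\[
U^*=\begin{pmatrix}B_S&I_d\end{pmatrix},\qquad V_0=Mh\begin{pmatrix}I_d\\A_S\end{pmatrix}.
\]
By (\ref{eq:factor}) and (\ref{eq:polar}),
\[
U^*H_\nu V_0=B_SC(\xi_\nu)+D(\xi_\nu)A_S=S_\nu I_d.
\]
Lemma \ref{lem:qr} shows that $H$ is $(d,\Gamma)$-programmable with $\Gamma=M^2h^2(1+M^4e^{2w}h^2)^2$. The three bounds of the theorem follow from (\ref{eq:width}) and (\ref{eq:sizes}), because $w\le3\log_2M$ and $L\le\frac4\delta\log\frac1\delta$.
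\end{proof}

To make the links diagonal, we use the following theorem of Lotti and Romani \cite{LR}. If $\omega(1,1,k)$ is the exponent of the product of an $m\times m$ matrix with an $m\times m^k$ matrix, then $\omega(1,1,k)-k\to1$ as $k\to\infty$. In particular, for each $\tau>0$ there are integers $n_0\ge2$, $T\ge1$ and $R\le n_0^{1+\tau}T$ such that the product of an $n_0\times n_0$ with an $n_0\times T$ complex matrix has a bilinear algorithm with $R$ multiplications. Such an algorithm is an identity
\begin{equation}
G\otimes I_T=\Phi\,\diag\big(\alpha_1(G),\dots,\alpha_R(G)\big)\,\Psi\qquad\text{for all }G\in\mathbb{C}^{n_0\times n_0},
\label{eq:fmm}
\end{equation}
where the matrices $\Phi,\Psi$ and the linear forms $\alpha_1,\dots,\alpha_R$ do not depend on $G$. The network will perform the multiplications, and the terminals will apply $\Psi$ and $\Phi$.

\begin{proof}[Proof of Theorem \ref{th:mask}]
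Apply Theorem \ref{th:mix} with a small enough $\delta$ depending only on $\epsilon$. For large $M$ it gives a $(d_0,\Gamma_0)$-programmable passive network $(G_{ji})$ with $N_0$ modes, where
\[
N_0/d_0\le M^{\epsilon/3},\qquad N_0,\Gamma_0\le M^{c_0},
\]
and $c_0\ge1$ depends only on $\epsilon$. Fix an algorithm (\ref{eq:fmm}) for $\tau=\epsilon/(3c_0)$. Let $\kappa\ge1$ bound $\|\Phi\|$, $\|\Psi\|$ and the Euclidean norms of the forms $\alpha_1,\dots,\alpha_R$.

Choose $s$ with $n_0^{s-1}<N_0\le n_0^s$, and pad the $G_{ji}$ and their codes with zeros to dimension $n_0^s$. After a reordering of coordinates, the $s$th tensor power of (\ref{eq:fmm}) is an identity of the same form for Kronecker products of $s$ matrices. By linearity it holds for all $n_0^s\times n_0^s$ matrices. Hence
\[
G_{ji}\otimes I_{T^s}=\Phi_sE_{ji}\Psi_s,\qquad\|\Phi_s\|,\|\Psi_s\|\le\kappa^s,
\]
where $E_{ji}$ is diagonal of size $R^s$. The Frobenius norm of $G_{ji}$ is at most $\sqrt{N_0}$, so the entries of $E_{ji}$ have modulus at most $\beta=\kappa^s\sqrt{N_0}$.

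Every point of the unit disk is the midpoint of two points of the unit circle. So $E_{ji}=\frac\beta2(\Theta_{ji}^++\Theta_{ji}^-)$ with diagonal unitary matrices $\Theta_{ji}^\pm$. Define the phase-mask network
\[
H_{ji}=\frac1M\begin{pmatrix}\Theta_{ji}^+&0\\0&\Theta_{ji}^-\end{pmatrix},\qquad N=2R^s,\qquad d=d_0T^s.
\]
Given $S$, let $Q,V$ be the codes for $(G_{ji})$, and put
\[
U^*=(Q^*\otimes I_{T^s})\,\Phi_s\begin{pmatrix}I&I\end{pmatrix},\qquad
V_0=\frac{M\beta}2\begin{pmatrix}I\\I\end{pmatrix}\Psi_s\,(V\otimes I_{T^s}).
\]
Then $U^*H_{ji}V_0=(Q^*G_{ji}V)\otimes I_{T^s}=S_{ji}I_d$. Taking $S\ne0$ shows that $d\le N$. By Lemma \ref{lem:qr}, $H$ is $(d,\Gamma)$-programmable with $\Gamma=M^2\kappa^{6s}N_0\Gamma_0$.

The constants $R$ and $\kappa$ depend only on $\epsilon$, and $s=O_\epsilon(\log M)$. So $N$ and $\Gamma$ are at most $M^{c_\epsilon}$. Finally, for large $M$,
\[
\frac Nd\le\frac{2n_0^{s(1+\tau)}}{d_0}\le2n_0^2\,N_0^\tau\,\frac{N_0}{d_0}\le2n_0^2M^{2\epsilon/3}\le M^\epsilon.
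\]
The bounds (\ref{eq:main}) follow from (\ref{eq:lower}) and $d\Gamma\le M^{2c_\epsilon}$.
\end{proof}

We turn to the upper bounds. The proof has three steps. We bound the number of users that can simultaneously have a signal-to-interference ratio of at least one, extend this to smaller ratios by sampling, and then pass to rates.

Call a set $\mathcal A$ of transmitters \emph{clear} for $\pi$ if there are vectors $\mathbf v_i,\mathbf u_{\pi(i)}\in\mathbb{C}^N$, $i\in\mathcal A$, such that for all $i\in\mathcal A$
\begin{equation}
\sum_{k\in\mathcal A\setminus\{i\}}|\mathbf u_{\pi(i)}^*H_{\pi(i)k}\mathbf v_k|^2\le|\mathbf u_{\pi(i)}^*H_{\pi(i)i}\mathbf v_i|^2,
\label{eq:clear}
\end{equation}
with a nonzero right-hand side. This depends only on the restriction of $\pi$ to $\mathcal A$, and subsets of clear sets are clear. Let $K(\pi)$ be the largest size of a clear set.

\begin{lemma}\label{lem:count}
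For every network and a uniformly random $\pi$, $\Pr[K(\pi)\ge6N\sqrt M]\le2^{-6N\sqrt M}$.
\end{lemma}

\begin{proof}
Let $k=\lceil6N\sqrt M\rceil$. We may assume $k\le M$. Fix a set $\mathcal A$ of $k$ transmitters and a set $\mathcal B$ of $k$ receivers. On the bijections $\sigma:\mathcal A\to\mathcal B$ consider the functions
\[
\psi(\sigma)=\prod_{i\in\mathcal A}\mathbf u_{\sigma(i)}^*H_{\sigma(i)i}\mathbf v_i.
\]
They depend linearly on each of the $2k$ vectors $\mathbf v_i$ and $\bar{\mathbf u}_j$. So they span a subspace of $\mathbb{C}^{k!}$ of dimension at most $N^{2k}$. Let $\Pi$ be the orthogonal projector onto it.

Suppose that $\mathcal A$ is clear for the bijection $\sigma_0$. For the vectors in (\ref{eq:clear}) we have $\psi(\sigma_0)\ne0$ and
\[
\|\psi\|^2\le\prod_{j\in\mathcal B}\sum_{i\in\mathcal A}|\mathbf u_j^*H_{ji}\mathbf v_i|^2\le2^k|\psi(\sigma_0)|^2.
\]
Since $\Pi\psi=\psi$, the Cauchy--Schwarz inequality gives $|\psi(\sigma_0)|^2\le\Pi_{\sigma_0\sigma_0}\|\psi\|^2$. Thus $\Pi_{\sigma_0\sigma_0}\ge2^{-k}$. The trace of $\Pi$ is at most $N^{2k}$, so there are at most $(2N^2)^k$ such bijections.

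A random $\pi$ extends a given bijection with probability $(M-k)!/M!$. Summing over $\mathcal A$ and $\mathcal B$,
\[
\Pr[K(\pi)\ge k]\le\binom Mk\frac{(2N^2)^k}{k!}\le\left(\frac{2e^2N^2M}{k^2}\right)^k\le2^{-k}.\qedhere
\]
\end{proof}

Fix the decoders $Q_j$ and input values $\mathbf x_1,\dots,\mathbf x_M$, and define
\begin{equation}
\mathbf s_{ik}=Q_{\pi(i)}^*H_{\pi(i)k}\mathbf x_k,\qquad\Sigma_i=\lambda I_r+\sum_{k\ne i}\mathbf s_{ik}\mathbf s_{ik}^*,\qquad\gamma_i=\mathbf s_{ii}^*\Sigma_i^{-1}\mathbf s_{ii}.
\end{equation}

\begin{lemma}\label{lem:sinr}
For all decoders and inputs, $\sum_i\min(1,\gamma_i)\le4K(\pi)$. For a star, $\sum_i\min(1,\gamma_i)\le2N$.
\end{lemma}

\begin{proof}
Put $\theta_i=\min(1,\gamma_i)$ and $\mathbf u_{\pi(i)}=Q_{\pi(i)}\Sigma_i^{-1}\mathbf s_{ii}$. Then
\begin{equation}
\mathbf u_{\pi(i)}^*H_{\pi(i)i}\mathbf x_i=\gamma_i,\qquad
\lambda\|\mathbf u_{\pi(i)}\|^2+\sum_{k\ne i}|\mathbf u_{\pi(i)}^*H_{\pi(i)k}\mathbf x_k|^2=\gamma_i.
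\label{eq:mmse}
\end{equation}
Select each user $i$ independently with probability $\theta_i/2$, and give it $\mathbf v_i=\mathbf x_i/\sqrt{\theta_i}$ if it is selected. A selected user has signal power $\gamma_i^2/\theta_i\ge\gamma_i>0$. Its interference from the other selected users has mean at most $\gamma_i/2$. By Markov's inequality, this interference is at most the signal power with probability at least $\frac12$. The selected users for which this happens form a clear set, whose expected size is at least $\sum_i\theta_i/4$.

For a star, let $\Omega=M\lambda I+\sum_k\mathbf x_k\mathbf x_k^*$. If $\gamma_i>0$, then (\ref{eq:mmse}) and the Cauchy--Schwarz inequality give
\[
\frac{\theta_i}2\le\frac{\gamma_i}{1+\gamma_i}=\frac{|\mathbf u_{\pi(i)}^*\mathbf x_i|^2}{\mathbf u_{\pi(i)}^*\Omega\,\mathbf u_{\pi(i)}}\le\mathbf x_i^*\Omega^{-1}\mathbf x_i.
\]
The right-hand sides add up to $\mathrm{tr}(I-M\lambda\Omega^{-1})\le N$. This is the trace argument of \cite{VAT}.
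\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
The counts at receiver $\pi(i)$ are a degraded version of $\mathbf Y_i=Q_{\pi(i)}^*\mathbf F_{\pi(i)}$. Write $\mathbf X_{-i}$ for the inputs of the other users. By Fano's inequality, the independence of the messages and the absence of memory, an achievable rate of user $i$ is at most the time average of $I(\mathbf X_i;\mathbf Y_i|\mathbf X_{-i})$, up to a term that vanishes with the block length.

Given all inputs and the laser phase $\zeta_{\pi(i)i}$, the vector $\Sigma_i^{-1/2}\mathbf Y_i$ is complex Gaussian with covariance $I_r$ and a mean of squared norm $\gamma_i$. The matrix $\Sigma_i$ depends only on $\mathbf X_{-i}$. By the duality bound \cite{LM}, $I(\mathbf X_i,\zeta_{\pi(i)i};\mathbf Y_i|\mathbf X_{-i})$ is at most the expected relative entropy of this Gaussian law from any fixed law. Put $P=M\cE/\lambda$ and use
\[
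\Big(1-\frac1M\Big)\CN(0,I_r)+\frac1M\,\CN\big(0,(1+P)I_r\big).
\]
Keeping one component of the mixture at a time, the relative entropy is at most
\[
\min\Big\{\gamma_i+\frac2M,\ \ \log M+r\log(1+P)+\frac{\gamma_i}{1+P}\Big\}\le\Lambda\min(1,\gamma_i)+\frac{\gamma_i}{1+P}+\frac2M.
\]
Passivity gives $\gamma_i\le\|\mathbf X_i\|^2/\lambda$, so the time average of $\sum_i\mathbb{E}\gamma_i$ is at most $P$. Summing over $i$,
\[
\cC_r(H,\pi,\cE)\le\Lambda\,\sup\sum_i\min(1,\gamma_i)+3,
\]
where the supremum is over all decoders and input values. Lemmas \ref{lem:count} and \ref{lem:sinr} now give (\ref{eq:upper}) and (\ref{eq:star}).
\end{proof}

\appendix

Here we prove the two bounds in (\ref{eq:sizes}). If $m_\ell\ge1$, then (\ref{eq:ratio}) with $s=-1$ gives $(n+m_\ell-1)/m_\ell\ge e^{|u_\ell|}$. Since $|u_\ell|\ge\delta/2$, in all cases
\begin{equation}
m_\ell\le\frac n{e^{|u_\ell|}-1}\le\frac{4w}\delta.
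\label{eq:deg}
\end{equation}

\emph{Dimension.} By (\ref{eq:gf}) and (\ref{eq:deg}), $\log g(m_\ell)\le n\varphi(|u_\ell|)$, where
\[
\varphi(u)=\frac u{e^u-1}-\log(1-e^{-u}).
\]
The function $\varphi$ is decreasing and $\int_0^\infty\varphi(u)\,du=\pi^2/3$. The $|u_\ell|$ are positive multiples of $\delta/2$, each value occurring twice. Therefore
\[
\log d\le2n\sum_{i\ge1}\varphi(i\delta/2)\le\frac{4n}\delta\cdot\frac{\pi^2}3\le\frac{27w}\delta.
\]

\emph{Norms.} Declare the monomials $z_1^{i_1}\cdots z_n^{i_n}/\sqrt{i_1!\cdots i_n!}$ orthonormal. This inner product is invariant under orthogonal changes of variables, and $\partial_\xi$ is the adjoint of $\mu_\xi$. Rotating a unit vector $\xi$ to a coordinate axis shows that $\mu_\xi:\cP_m\to\cP_{m+1}$ has norm $\sqrt{m+1}$.

Put $\bar m=\sum_\ell m_\ell\le4Lw/\delta$. As maps between $\cW$ and $\cW_{\pm\bk}$, in either direction, the operators $a^\bk/\sqrt{\bk!}$ and $b^\bk/\sqrt{\bk!}$ have squared norm at most
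\[
\prod_\ell\binom{m_\ell+k_\ell}{k_\ell}\le\binom{\bar m+|\bk|}{|\bk|}\le\binom{\bar m+w}{w}\le\Big[e\Big(1+\frac{4L}\delta\Big)\Big]^w.
\]
The squared norm of a block row or block column is at most the sum of the squared norms of its blocks. By Lemma \ref{lem:split}, each of $A,B,C,D$ therefore has squared norm at most $[e(2L+2)(1+4L/\delta)]^w$. From $\log\frac1\delta\le\frac1\delta-1$ and $\delta\le\frac12$ we get $L\le2\delta^{-2}-2$. Hence
\[
e(2L+2)(1+4L/\delta)\le32e\,\delta^{-5}\le\delta^{-12},
\]
and all four norms are at most $\delta^{-6w}$.

\begin{thebibliography}{99}

\bibitem{SWH} J. A. Salehi, A. M. Weiner, and J. P. Heritage, ``Coherent ultrashort light pulse code-division multiple access communication systems,'' \emph{J. Lightwave Technol.}, vol. 8, no. 3, 1990.

\bibitem{ES} H. Esmaeili and J. A. Salehi, ``On the capacity of discrete-time Laguerre channel,'' arXiv:1612.01313, 2016.

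\bibitem{BH} R. A. Barry and P. A. Humblet, ``On the number of wavelengths and switches in all-optical networks,'' \emph{IEEE Trans. Commun.}, vol. 42, 1994.

\bibitem{Agg} A. Aggarwal, A. Bar-Noy, D. Coppersmith, R. Ramaswami, B. Schieber, and M. Sudan, ``Efficient routing in optical networks,'' \emph{J. ACM}, vol. 43, no. 6, 1996.

\bibitem{BLM} Y. Birk, N. Linial, and R. Meshulam, ``On the uniform-traffic capacity of single-hop interconnections employing shared directional multichannels,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, no. 1, 1993.

\bibitem{AMS} N. Alon, A. Moitra, and B. Sudakov, ``Nearly complete graphs decomposable into large induced matchings and their applications,'' in \emph{Proc. STOC}, 2012.

\bibitem{CJ} V. R. Cadambe and S. A. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 8, 2008.

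\bibitem{OT} A. \"Ozg\"ur and D. Tse, ``Achieving linear scaling with interference alignment,'' in \emph{Proc. ISIT}, 2009.

\bibitem{GTY} L. Grokop, D. N. C. Tse, and R. D. Yates, ``Interference alignment for line-of-sight channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 9, 2011; arXiv:0809.3035.

\bibitem{Naz} B. Nazer, M. Gastpar, S. A. Jafar, and S. Vishwanath, ``Ergodic interference alignment,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 10, 2012.

\bibitem{Nie} U. Niesen, ``Interference alignment in dense wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 5, 2011; arXiv:0912.0868.

\bibitem{Mot} A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 8, 2014.

\bibitem{SL} R. Sun and Z.-Q. Luo, ``Interference alignment using finite and dependent channel extensions: The single beam case,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 1, 2015.

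\bibitem{LO} C. T. Li and A. \"Ozg\"ur, ``Channel diversity needed for vector space interference alignment,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 4, 2016; arXiv:1402.5326.

\bibitem{BIK} A. Beimel, Y. Ishai, and E. Kushilevitz, ``General constructions for information-theoretic private information retrieval,'' \emph{J. Comput. Syst. Sci.}, vol. 71, no. 2, 2005.

\bibitem{WY} D. Woodruff and S. Yekhanin, ``A geometric approach to information-theoretic private information retrieval,'' \emph{SIAM J. Comput.}, vol. 37, no. 4, 2007.

\bibitem{LanO} J. M. Landsberg and G. Ottaviani, ``Equations for secant varieties of Veronese and other varieties,'' \emph{Ann. Mat. Pura Appl.}, vol. 192, 2013.

\bibitem{AA} B. Applebaum and B. Arkis, ``On the power of amortization in secret sharing: $d$-uniform secret sharing and CDS with constant information rate,'' in \emph{Proc. TCC}, 2018.

\bibitem{LS} Z. Li and H. Sun, ``Conditional disclosure of secrets: A noise and signal alignment approach,'' arXiv:2002.05691, 2020.

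\bibitem{LR} G. Lotti and F. Romani, ``On the asymptotic complexity of rectangular matrix multiplication,'' \emph{Theoret. Comput. Sci.}, vol. 23, pp. 171--185, 1983.

\bibitem{VAT} P. Viswanath, V. Anantharam, and D. N. C. Tse, ``Optimal sequences, power control, and user capacity of synchronous CDMA systems with linear MMSE multiuser receivers,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, no. 6, 1999.

\bibitem{LM} A. Lapidoth and S. M. Moser, ``Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, no. 10, 2003.

\end{thebibliography}

\end{document}
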